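# The Price of Gradient Memory: A Nearly Tight Lower Bound for Memory-Aligned Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) with partial participation tends to forget absent workers. GradMA (Luo et al., CVPR 2023) counters this by storing updates of $m$ workers and forcing every server update to have a nonnegative inner product with all of them. Its stated rate is independent of $m$, but assumes that the resulting corrections vanish. We show that the constraint itself is costly.

Consider $L$-smooth non-convex objectives with initial gap $\Delta$, exact gradients, and $S$ uniformly sampled workers per round. Suppose that evictions depend only on participation and that local computation stays within one gradient step of the broadcast model. Then every randomized algorithm that stores nonzero vectors and obeys the constraint needs $\tilde\Omega(\frac mS L\Delta\epsilon^{-2})$ rounds in the worst case to reach a small gradient norm $\epsilon$. This holds even with identical data, where $O(L\Delta\epsilon^{-2})$ rounds suffice without the constraint.

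Conversely, GradMA with tuned learning rates, at least two local steps and least-recently-used eviction attains the corresponding rate, up to logarithms and an additive heterogeneity term. No assumption on the corrections is needed. For deterministic algorithms with this eviction rule, cyclic participation and identical data, the bounds match up to constants.

## 1. Introduction

Federated Learning (FL) [2] trains one model on data held by $N$ workers. In the *cross-device* setting only $S\ll N$ workers are active in a round, so a server update can undo what the others contributed.

Luo et al. [1] address this with GradMA, which borrows a device from continual learning [3]. The server keeps the accumulated updates of up to $m$ workers. It uses quadratic programming (QP) to find the direction closest to its momentum that conflicts with none of them. Workers solve a similar QP.

The analysis in [1] assumes that the two QPs change their inputs by amounts of order $\varepsilon_g$ and $\varepsilon_l$. Letting both decay with the number of rounds $T$ gives the rate $O(\sqrt{I/(ST)}+1/T)$ for $I$ local steps. However, $\varepsilon_g$ and $\varepsilon_l$ are properties of the trajectory and cannot be chosen. This leaves open what rate holds without these assumptions, and whether another algorithm could honor the same memory more cheaply.

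In this paper, we answer both questions up to logarithmic factors, given a suitable eviction rule. We study all *memory-aligned* algorithms (Definition 1). They keep the server constraint of GradMA and short local updates, but may choose any nonzero stored vectors and take steps of any length. While a vector $v$ stays in memory, the iterates are monotone along $v$. We build a function on which progress requires repeated reversals along every direction that the algorithm can choose. An algorithm must then wait for its memory to turn over again and again.

Our contributions, all for smooth non-convex objectives with exact gradients, are as follows:

- We prove that under uniform sampling every memory-aligned algorithm has worst-case expected squared gradient norm $\tilde\Omega(L\Delta\min\{1,m/(ST)\})$, even with identical data.
- We prove that GradMA with $I\ge2$, fixed control parameters, tuned learning rates and least-recently-used eviction achieves $\tilde O(mL\Delta/(ST))+O(\rho^2)$, where $\rho$ bounds the heterogeneity. The lower bound is therefore nearly tight. With this eviction rule, it is tight up to constants for deterministic algorithms under cyclic participation and identical data.
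- We show that the term $\rho^2$ cannot be removed for GradMA with full memory. We also show that, for $I\ge2$, the assumption on $\varepsilon_l$ in [1] already implies the bound derived from it.

## 2. Related Work

**Conflict-Free Updates.** The QP correction originates in GEM [3], and Esfandiari et al. [4] use it in decentralized learning. Methods that avoid conflict with *fresh* gradients are well studied [5, 7]. They can stop at Pareto-stationary points that are not stationary for the average [5, 6], and our Proposition 1 is a quantitative instance of this known effect. *Stored* updates of absent workers are used in FedFV [8], GradMA [1] and FedPCD [9]. The $O(1/T)$ guarantee of FedPCD assumes full participation, no history and an alignment margin. We know of no earlier round lower bound caused by such constraints.

**FL with Stale Information.** Lower bounds for unavailable devices [10] and delayed gradients [11] arise because information is scarce or late. In our lower bound, every round supplies the exact current gradient of the global objective.

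**Lower Bounds for Stationary Points.** Carmon et al. [12] prove the $\Omega(L\Delta\epsilon^{-2})$ query bound in high dimension, and we use their idea of revealing random directions one at a time. Following work in the plane [13], Zhou, Liu and Suzuki [14] prove the same bound in dimension seven. Ou, Paudice and Wang [15] prove it up to logarithms in dimension six.

The function of [14] uses a time coordinate, a random channel and nested platforms. Our base function follows the same plan, and we claim no novelty for that plan. We give our own version because each new direction must be revealed inside a set of bounded diameter. The new steps are the random twist of Section 4.3 and the argument that converts it into waiting time. The deterministic bound uses a resisting oracle [16].

## 3. Preliminaries

This section fixes the problem, recalls GradMA and defines the class of algorithms.

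We minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$, starting from $x_0=0$. Let $\tilde g={\rm QP}(g,D)$ be the Euclidean projection of $g$ onto the cone $\{z:\langle z,D[i]\rangle\ge0\ \forall i\}$. This map is $1$-Lipschitz in $g$, and

$$\tilde g=g+\sum_i z_i^\star D[i]\ \text{ with } z_i^\star\ge0,\qquad \langle g,\tilde g\rangle=\|\tilde g\|^2. \tag{1}$$

**Schedules.** In round $t$, a set $\mathcal S_t$ of $S$ workers is active and the server stores vectors for a set $\mathcal M_t$ of workers. Here $S\le m\le N$, $\mathcal M_{-1}=\emptyset$, and

$$\mathcal S_t\subseteq\mathcal M_t\subseteq\mathcal M_{t-1}\cup\mathcal S_t,\qquad |\mathcal M_t|=\min\{m,|\mathcal M_{t-1}\cup\mathcal S_t|\}.$$

The eviction rule depends only on $\mathcal S_0,\dots,\mathcal S_t$. Examples are the counter-based rule of [1] and the least-recently-used (LRU) rule, which keeps the most recently active workers. We call $(\mathcal S_t,\mathcal M_t)_t$ the *schedule*. Under *uniform sampling* the $\mathcal S_t$ are independent uniform $S$-subsets. Under *cyclic participation* workers are taken $S$ at a time in a fixed cyclic order.

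Set $t_0=0$. Let $t_{e+1}$ be the first round by which every worker of $\mathcal M_{t_e}$ has been active or evicted after round $t_e$. Rounds $t_e+1,\dots,t_{e+1}$ form *epoch* $e$, and $\mathcal E_T=\#\{e:t_e<T\}$.

**GradMA.** An active worker sets $x^{(i)}_0=x_t$ and lets $x^{(i)}_{-1}$ be its previous local model, initially $x_0$. For $\tau=0,\dots,I-1$ it computes

$$x^{(i)}_{\tau+1}=x^{(i)}_\tau-\eta_l\,{\rm QP}\big(\nabla f_i(x^{(i)}_\tau),\,[\nabla f_i(x^{(i)}_{\tau-1}),\ \nabla f_i(x_t),\ x^{(i)}_\tau-x_t]\big).$$

It uploads $d^{(i)}_t=x_t-x^{(i)}_I$. The server multiplies all stored vectors by $\beta_2$ and adds $d_t^{(i)}$ to $D[i]$, with new entries starting from zero. With $\tilde{\mathbf m}_0=0$, it then sets

$$\tilde{\mathbf m}_{t+1}={\rm QP}\Big(\beta_1\tilde{\mathbf m}_t+\frac1S\sum_{i\in\mathcal S_t}d^{(i)}_t,\ D\Big),\qquad x_{t+1}=x_t-\eta_g\tilde{\mathbf m}_{t+1}.$$

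We add one convention: an entry that cancels exactly to zero is replaced by the latest upload. Theorem 2 holds with or without it.

**Definition 1 (Memory-aligned algorithm).** The algorithm is given all $f_i(x_0)$ and $\nabla f_i(x_0)$. In each round $t=0,\dots,T-1$:

1. The active workers make at most $Q$ adaptive value-and-gradient queries in total. Worker $i$ queries within distance $\|\nabla f_i(x_t)\|/L$ of $x_t$.
2. A vector $D[i]$ is written for each $i\in\mathcal S_t$, and it is nonzero if $\nabla f_i(x_t)\ne0$. The other entries of $\mathcal M_t$ are kept up to positive factors.
3. The server picks $x_{t+1}$ with $\langle x_t-x_{t+1},D[i]\rangle\ge0$ for all $i\in\mathcal M_t$.

Finally it outputs an arbitrary point $\hat x$. Every choice may depend on all earlier answers, the whole schedule and a random seed.

By Lemma C.1, GradMA with $I\ge2$, $\beta_2>0$ and $2\sqrt I\eta_lL<1$ is memory-aligned with $Q=S(I+1)$. The gradient at a worker's final local model is queried in the round that produces it. The condition on $\eta_l$ covers all learning rates allowed in Theorem 1 of [1]. Some limit on local work is necessary, since with identical data one worker could otherwise solve the problem alone.

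## 4. Proposed Construction: A Twisted Channel

We now present the hard function. Fix $\alpha\in(\frac12,1)$ and put $p=\frac1{2\alpha}\in(\frac12,1)$. In the lower bound, $c,C>0$ denote constants that depend only on $\alpha$.

Write $x=(s,y)\in\mathbb R\times\mathbb R^n$ and call $s$ *time*. Fix a $C^\infty$ function $\sigma$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\sigma'>0$ in between. In any dimension, let $\varphi(y)=\sigma(2-\|y\|)$. Let $q$ be a large integer depending only on $\alpha$, and let $b=q^3$.

### 4.1. Hiding a channel in nested wells

The function rises with $s$ on a background and falls along a thin channel. Wells form around the channel, widen, and carry it away in random directions.

For $j\ge1$, let $\Lambda_j$ be the largest power of $b$ dividing $bj$. Put $j^+=j+\Lambda_j/b$ and $\delta_j=\Lambda_j/q^2$. Then

$$\Lambda_{j^+}\ge\Lambda_j,\qquad \Lambda_k\le\Lambda_j/b\quad\text{for } j<k<j^+. \tag{2}$$

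Well $j$ is *alive* for $s\in[bj,\,bj^++3\delta_j]$. Let $u_j$ be independent uniform unit vectors in $\mathbb R^n$. The capped age, radius and offset of well $j$ are

$$a_j(s)=\int_{bj}^s\Big[1-\sigma\Big(\frac{q(s'-bj)}{\Lambda_j}-1\Big)\Big]ds',\qquad r_j=1+\sigma(a_j)|a_j|^p,$$

$$\xi_j=8(r_j-1)\Big[1-\sigma\Big(\frac{s-bj^+}{\delta_j}-2\Big)\Big]u_j .$$

The offset vanishes unless the well is alive. Put $\gamma_j=\sum_{i\le j}\xi_i$ and $\gamma=\sum_i\xi_i$. The profiles of well $j$ and of the channel are

$$\phi_j(s,y)=\varphi\Big(\frac{y-\gamma_j(s)}{r_j(s)}\Big),\qquad \Phi(s,y)=\varphi(y-\gamma(s)).$$

For $s\ge b$, the channel is concentric with the youngest well, whose index is $\lfloor s/b\rfloor$.

### 4.2. Passing depth between wells

Each well starts with depth $2b$ and later hands all of its depth to well $j^+$. Define

$$\mu_j=2b+\sum_{i:\,i^+=j}\mu_i,\qquad \theta_j(s)=\sigma\Big(\frac{s-bj^+}{\delta_j}-1\Big),$$

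$$w_j=2b\,\mathbf 1\{s\ge bj\}+\sum_{i:\,i^+=j}\mu_i\theta_i-\mu_j\theta_j .$$

Let $\psi(z)=2\int_0^z\sigma$, $\omega(s)=1+\psi(s+1)$ and $w_0=\omega-\sum_{j\ge1}w_j$. Let $\lambda(y)=\sqrt{1+\|y\|^2}$. For a horizon $M$ that is a multiple of $b$, put $\chi(s)=1-\sigma(s/M-1)$. The base function is

$$F=B-\chi H,\qquad B=s+\psi(\lambda(y)-s),\qquad H=w_0\Phi+\sum_{j\ge1}w_j\phi_j. \tag{3}$$

The region $U_j$ of well $j$, its *hidden part* $V_j$ and its *gate* $G_j$ are

$$U_j=\{bj\le s\le bj^++2\delta_j,\ \|y-\gamma_j(s)\|\le2r_j(s)\},\qquad V_j=U_j\cap\{s\ge bj+1\},$$

$$G_j=\{bj\le s\le bj+1,\ \|y-\gamma_{j-1}(s)\|\le12\}.$$

We write $c_j=(bj,\gamma(bj))\in G_j$. Unless it is very lucky, an algorithm must query the gates in order.

### 4.3. Twisting the channel against the memory

Let $P$ be a power of $b$ and let $M=KP$. For $k=1,\dots,K-1$, put

$$j_k=kP/b,\quad s_k=(k+\tfrac12)P,\quad o_k=(s_k,\gamma_{j_k}(s_k)),\quad \varrho_k=r_{j_k}(s_k)/4 .$$

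Let $\mathcal B_k$ be the closed ball of radius $2\varrho_k$ about $o_k$. Take rotations $R_k=e^{\Omega_k}\in SO(n+1)$, with $\Omega_k$ skew-symmetric and $\|\Omega_k\|\le\pi$. Define

$$\Psi(x)=o_k+\exp\Big(\varphi\Big(\frac{x-o_k}{\varrho_k}\Big)\Omega_k\Big)(x-o_k)\quad\text{on }\mathcal B_k,$$

and $\Psi(x)=x$ elsewhere. The hard function is a rescaling of $\bar f=F\circ\Psi$.

The inner half of $\mathcal B_k$ is rotated rigidly and contains two gates at distance of order $\varrho_k$. A random rotation separates them by about $\varrho_k/\sqrt n$ along any stored direction, with the forbidden sign half of the time. This separation must exceed the diameter of a gate. That is why we need low dimension, and it is the source of the logarithm below.

## 5. Complexity Results

We use the first three assumptions of [1] and drop the two that concern the QPs.

**Assumption 1** (Initial gap). $f(x_0)-\inf f\le\Delta$.

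**Assumption 2** ($L$-smooth). Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3** (Bounded heterogeneity). $\|\nabla f_i(x)-\nabla f(x)\|\le\rho$ for all $i$ and $x$.

**Theorem 1 (Lower bound).** *Fix $\alpha\in(\frac12,1)$, $L,\Delta>0$, and integers $Q\ge1$ and $T\ge E\ge1$. In some dimension $d\le C\log(2TQ)$, the following hold with instances $f_1=\dots=f_N=f$ that satisfy Assumptions 1 and 2.*

*(a) There is a distribution over $f$ such that, for every memory-aligned algorithm and every schedule with $\mathcal E_T\le E$, with probability at least $1/2$,*

$$\|\nabla f(\hat x)\|^2\ge\frac{cL\Delta}{E\log^\alpha(2TQ)} .$$

*(b) For every deterministic memory-aligned algorithm and every schedule with $\mathcal E_T\le E$, some $f$ gives $\|\nabla f(\hat x)\|^2\ge cL\Delta/E$.*

The proof is in Appendices A and B. On the same instances, FedAvg with one local step is gradient descent and achieves $2L\Delta/T$. The constraint thus replaces the number of rounds by the number of epochs.

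Suppose that the stored vectors lie in the span of the observed gradients, as in GradMA. Then adding unused coordinates extends the theorem to every larger dimension, because the projected algorithm is still memory-aligned. So the condition $m\le d$ of [1] does not avoid the bound.

For the upper bound, let $m'=m$ under LRU and $m'=N$ under any other rule. Let $W$ be the expected number of rounds until $m'$ distinct workers have been active.

**Theorem 2 (Upper bound).** *Let Assumptions 1–3 hold, with uniform sampling or cyclic participation. Let $I\ge2$, $\beta_1,\beta_2\in[0,1)$ and $\bar W=16W+2(1-\beta_2)^{-2}$. If $\eta_l\le\frac{1-\beta_1}{36\sqrt IL}$ and $\eta_g\eta_l=\frac{1-\beta_1}{L\bar W}$, then GradMA satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le\frac{1}{(1-\beta_1)^2}\Big(\frac{256\,\bar WL\Delta}{T}+2592\rho^2\Big).$$

The proof is in Appendix C. Counting epochs gives explicit rates.

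**Corollary 1.** *(a) Under uniform sampling and any eviction rule, every memory-aligned algorithm has an instance with identical data, satisfying Assumptions 1 and 2, on which*

$$\mathbb E\|\nabla f(\hat x)\|^2\ge\frac{cL\Delta}{\log^\alpha(2TQ)}\min\Big\{1,\frac{m}{ST}\Big\}.$$

*If $m=N\ge2S$, then $m$ may be replaced by $N\log N$.*

*(b) Under uniform sampling, $W\le1+\frac NS(1+\log N)$ for every rule. For LRU with $m\le N/2$, $W\le4m/S$.*

*(c) Consider cyclic participation, LRU, identical data, $Q\ge3S$ and $\epsilon^2\le cL\Delta$. In the worst case over instances and dimensions, deterministic memory-aligned algorithms need $\Theta(\frac mS L\Delta\epsilon^{-2})$ rounds to guarantee $\|\nabla f(\hat x)\|\le\epsilon$.*

With full memory, identical data and $T\ge\frac NS\log N$, the bounds for uniform sampling with $N\ge2S$ differ only by $O(\log^\alpha(2TQ))$. The next statement shows that the term $\rho^2$ is also needed. Call an algorithm *sign-preserving* if, in dimension one, $D[i]$ has the sign of $f_i'$ whenever that sign is constant. GradMA has this property under the conditions stated after Definition 1.

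**Proposition 1 (Heterogeneity floor).** *Let $m=N$ be even, with uniform sampling. Every sign-preserving memory-aligned algorithm has a one-dimensional instance satisfying Assumptions 1–3 on which, with probability at least $1/4$, $|f'(x_t)|^2=\min\{\rho^2/4,L\Delta/7\}$ for all $t$.*

Corollary 1 and Proposition 1 are proved in Appendix D.

## 6. Conclusions

In this paper, we showed that aligning every server update with $m$ stored vectors multiplies the worst-case round complexity by $m/S$, up to logarithms, even with identical data. This applies to smooth non-convex problems, short local updates and participation-based eviction. GradMA with LRU eviction is nearly optimal in this class, up to its heterogeneity floor.

These are worst-case statements and do not conflict with the experiments in [1]. Two gaps remain. One is the logarithm for randomized algorithms. The other concerns the counter-based rule of [1] when $m\ll N$, for which Corollary 1 places the slowdown only between $m/S$ and $N/S$, up to logarithms.

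## References

[1] K. Luo, X. Li, Y. Lan, M. Gao. GradMA: A gradient-memory-based accelerated federated learning with alleviated catastrophic forgetting. CVPR, 2023.

[2] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] D. Lopez-Paz, M. Ranzato. Gradient episodic memory for continual learning. NeurIPS, 2017.

[4] Y. Esfandiari et al. Cross-gradient aggregation for decentralized learning from non-IID data. ICML, 2021.

[5] J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. C. R. Math., 2012.

[6] B. Liu et al. Conflict-averse gradient descent for multi-task learning. NeurIPS, 2021.

[7] P. Quinton, V. Rey. Jacobian descent for multi-objective optimization. arXiv:2406.16232.

[8] Z. Wang et al. Federated learning with fair averaging. IJCAI, 2021.

[9] Y. Irshaid, D. Varam, M. I. AlHajri. FedPCD: Priority-constrained federated aggregation. arXiv:2610.13508.

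[10] X. Gu, K. Huang, J. Zhang, L. Huang. Fast federated learning in the presence of arbitrary device unavailability. NeurIPS, 2021.

[11] Y. Arjevani, O. Shamir, N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. ALT, 2020.

[12] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[13] A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. COLT, 2023.

[14] H. Zhou, C. Liu, T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.

[15] W. Ou, A. Paudice, X. Wang. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.

[16] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

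[17] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

## Appendix

### A. Properties of the Hard Function

**Lemma A.1 (Nesting).** *Let $q$ be large, and let wells $i<j$ be alive at time $s$. Then $a_i\ge q^2$, $a_j\le3a_i/q$ and $r_j\le r_i/100$. The supports of $\phi_j(s,\cdot)$ and $\Phi(s,\cdot)$ lie within distance $r_i/8$ of $\gamma_i(s)$. Moreover, for every $s\ge b$, the support of $H(s,\cdot)$ lies in $\{\lambda(y)<s\}$.*

*Proof.* Every alive well $k$ satisfies

$$\min\{s-bk,\Lambda_k/q\}\le a_k\le\min\{s-bk,2\Lambda_k/q\}.$$

Since $s-bi\ge b$ and $\Lambda_i\ge b$, we get $a_i\ge q^2$.

If $j\ge i^+$, then $a_i\ge\Lambda_i/q$ and $a_j\le s-bj\le3\Lambda_i/q^2$. If $j<i^+$, then $\Lambda_j\le\Lambda_i/b$ by (2), so $\Lambda_j$ divides $bj-bi$. Hence $a_i\ge\Lambda_j$ and $a_j\le2\Lambda_j/q$. In both cases $a_j\le3a_i/q$, and

$$r_j/r_i\le q^{-2p}+(3/q)^p\le1/100 .$$

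Summing a geometric series gives $\sum_{k>i}\|\xi_k\|\le8r_i/99$. The claim on the supports follows from $\frac8{99}+\frac2{100}<\frac18$.

Applied to the oldest alive well, the same estimate places the support of $H(s,\cdot)$ in $\{\|y\|\le11(1+s^p)\}$. Since $p<1$, this set lies in $\{\lambda(y)<s\}$ when $s\ge b$ and $b$ is large. ∎

**Lemma A.2 (Smoothness and gap).** *We have $1\le w_0\le2b+3$. For $j\ge1$, $w_j$ is nonnegative and vanishes outside $[bj,bj^++2\delta_j]$. The function $F$ is $C^\infty$, with $\|\nabla^2F\|\le C$ and $F(0)-\inf F\le5M$.*

*Proof.* If $i^+=j$, then $2\delta_i\le\Lambda_j$. So all transfers into well $j$ end before its own transfer starts, which gives the claims on $w_j$. The transfers cancel in the sum, so $\sum_{j\ge1}w_j=2b\lfloor s/b\rfloor$ for $s\ge0$. There $\omega=2s+\omega(0)$, while $1\le\omega\le3$ for $s\le0$. This bounds $w_0$.

Write $H=\omega\Phi+\sum_jw_j(\phi_j-\Phi)$. The smooth function $\phi_j-\Phi$ vanishes for $s\le bj$, so the indicator in $w_j$ can be replaced by $1$ in this formula. Hence $H$ is smooth.

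Next we bound $\mu_j$. The number $\mu_j/(2b)$ counts the $i$ whose chain $i,i^+,i^{++},\dots$ contains $j$. For such $i$, (2) gives $\Lambda_k\le\Lambda_j$ for all $k\in[i,j]$. So $[i,j]$ contains no multiple of $\Lambda_j$, and $\mu_j\le2b\Lambda_j\le C\delta_j$.

Fix a time that is not a multiple of $b$, and put $A_j=1+a_j$ for alive $j$. By Lemma A.1, $A_j$ at least doubles from each alive well to the next older one. The indices $i$ with $i^+=j$ have distinct values $\delta_i$, taken from a geometric sequence. For these indices, $\theta_i>0$ implies $a_j\ge\delta_i$, and $\theta_i$ varies only while $a_j\le2\delta_i$. Also, $\theta_j$ varies only while $q\delta_j\le a_j\le2q\delta_j$. Therefore

$$|w_j^{(k)}|\le CA_j^{1-k}\qquad(k=0,1,2).$$

We have $0\le a_j'\le1$ and $|a_j''|+1/\delta_j\le C/A_j$. Thus $|r_j^{(k)}|+\|\xi_j^{(k)}\|\le CA_j^{p-k}$ for $k=1,2$. Summing over older wells and using $p<1$ gives

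$$|r_j^{(k)}|+\|\gamma_j^{(k)}\|\le CA_j^{p-k}\qquad(k=1,2). \tag{4}$$

The first two derivatives of $\varphi$ are bounded independently of the dimension, and $r_j\ge cA_j^p$. The chain rule gives $\|\nabla\phi_j\|\le CA_j^{-p}$ and $\|\nabla^2\phi_j\|\le CA_j^{-2p}$. Hence

$$\|\nabla(w_j\phi_j)\|\le CA_j,\qquad \|\nabla^2(w_j\phi_j)\|\le CA_j^{1-2p}.$$

The latter bounds have a bounded sum because $p>\frac12$. The term $w_0\Phi$ has bounded first and second derivatives by (4). So $\|\nabla^2H\|\le C$, and this extends to all times by continuity.

For $s\le2M$ we also have $0\le H\le\omega\le4M+3$ and $\|\nabla H\|\le CM$. Together with $|\chi^{(k)}|\le CM^{-k}$ and $\|\nabla^2B\|\le C$, this bounds $\nabla^2F$.

Finally, $\psi(z)\ge\max\{0,2z-2\}$ gives $B\ge|s|$. So $F\ge-4M-3$, while $F(0)=-1$. ∎

**Lemma A.3 (No early stationary point).** *We have $\|\nabla F\|\ge c$ outside $\bigcup_{M/b\le j\le2M/b}U_j$. Also, $\|\nabla F(c_j)\|=1$ for $bj\le M$.*

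*Proof.* Note that $\|\nabla\varphi\|\ge c$ wherever $\varphi\in[\frac14,\frac34]$. Write $\psi'$ for $\psi'(\lambda(y)-s)\in[0,2]$.

*Case $s<b$.* Here $F=B-\omega(s)\varphi(y)$, so

$$\partial_sF=1-\psi'-\omega'\varphi,\qquad \|\nabla_yF\|=\psi'\|y\|/\lambda+\omega\|\nabla\varphi\| .$$

We have $\omega'=2$ for $s\ge0$ and $\psi'=2$ for $s\le0$. So $\varphi\ge\frac34$ implies $\partial_sF\le-\frac12$. If $\varphi\in[\frac14,\frac34]$, then $\|\nabla_yF\|\ge c$. If $\varphi\le\frac14$, then $\|y\|\ge1$. In that case $\psi'\ge\frac14$ gives $\|\nabla_yF\|\ge\frac16$, and $\psi'<\frac14$ gives $\partial_sF\ge\frac14$.

*Case $s\ge b$ and $\lambda(y)>s$.* By Lemma A.1, $\nabla F=\nabla B$. Its norm is at least $\max\{|1-\psi'|,\psi'/\sqrt2\}\ge\frac13$.

*Case $s\ge b$ and $\lambda(y)\le s$.* Here $\nabla B=(1,0)$. By Lemma A.1, at most one alive well has $\nabla_y\phi_j\ne0$ at a given point. If also $\nabla_y\Phi\ne0$, that well is the youngest, and the two gradients point the same way. Hence

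$$\|\nabla_yF\|=\chi\Big(w_0\|\nabla_y\Phi\|+\sum_jw_j\|\nabla_y\phi_j\|\Big).$$

By (4), $|\partial_s\phi_j|\le C\|\nabla_y\phi_j\|$, and likewise for $\Phi$. Differentiating (3), with right derivatives at multiples of $b$, we obtain

$$|\partial_sF-(1-2\chi\Phi+\Pi)|\le C\|\nabla_yF\|,\qquad \Pi=-\chi'H+\chi\sum_i\mu_i\theta_i'(\phi_i-\phi_{i^+}). \tag{5}$$

When $\theta_i'>0$, both $i$ and $i^+$ are alive and $r_{i^+}\ge2$. Then $\phi_i\ge\phi_{i^+}$, and both equal $1$ on the support of $\Phi$. Thus $\Pi\ge0$ everywhere, and $\Pi=0$ where $\Phi>0$ and $s\le M$.

If $\chi\Phi=0$, then (5) gives $\|\nabla F\|\ge c$. If $\Phi>0$ and $s\le M$, then either $|1-2\Phi|\ge\frac12$ and (5) applies again, or $\|\nabla_yF\|\ge\|\nabla_y\Phi\|\ge c$. The remaining points have $\Phi>0$ and $M<s<2M$, so they lie in $U_{\lfloor s/b\rfloor}$.

At $c_j$ we have $\nabla_yF=0$, and (5) gives $\partial_sF=-1$. ∎

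**Lemma A.4 (Gates).** *The gate $G_j$ is determined by $u_1,\dots,u_{j-1}$ and lies within distance $C$ of $c_j$. We have $U_j\subseteq G_j\cup V_j$, and $G_j\subseteq V_{j-1}$ for $j\ge2$. For every fixed point $z$,*

$$\mathbb P(z\in V_j\mid u_1,\dots,u_{j-1})\le e^{-3n/8}.$$

*Proof.* The first claim follows from the definition and (4). For $s\in[bj,bj+1]$ we have $r_j\le2$ and $\|\xi_j\|\le8$, which gives the first inclusion. These times lie in the time range of $V_{j-1}$, and there $r_{j-1}\ge100$ by Lemma A.1. This gives the second.

On $V_j$ we have $r_j\ge2$, so $\|\xi_j\|=8(r_j-1)\ge4r_j$. Hence $(s,y)\in V_j$ forces $y-\gamma_{j-1}(s)$ to be nonzero and within angle $\pi/6$ of $u_j$. A cap $\{u:\langle u,e\rangle\ge t\}$ of the unit sphere in $\mathbb R^n$, with $\|e\|=1$, has measure at most $e^{-nt^2/2}$ [17, Lemma 2.2]. Take $t=\sqrt3/2$. ∎

**Lemma A.5 (Twist).** *Let $P$ exceed a large constant. Then $\varrho_k\ge cP^p$, the balls $\mathcal B_k$ are disjoint, and $\mathcal B_k\subseteq V_{j_k}$. There are deterministic indices $j_k<j_k'<j_k''<j_{k+1}$ with $b(j_k''-j_k')\ge\varrho_k/4$ whose gates lie within distance $\varrho_k$ of $o_k$. For all rotations, $\bar f$ is $\ell$-smooth for a constant $\ell\ge2$, $\bar f(0)-\inf\bar f\le5M$, and*

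$$c\|\nabla F(\Psi(x))\|\le\|\nabla\bar f(x)\|\le C\|\nabla F(\Psi(x))\| .$$

*Proof.* Let $j=j_k$, so that $\Lambda_j\ge P$. For $|s-s_k|\le P/4$, the time $s$ lies in the range of $V_j$, well $j$ is not the youngest, and $P/q\le a_j\le P$. Hence $cP^p\le\varrho_k\le P^p\le P/8$, and the balls are disjoint.

By (4), $\gamma_j$ and $r_j$ have speed at most $CP^{p-1}$ on this interval. So for $|s-s_k|\le2\varrho_k$ they differ from their values at $s_k$ by at most $\varrho_k/100$. This gives $\mathcal B_k\subseteq V_j$. With Lemma A.1, it also gives $\|\gamma(s)-\gamma_j(s_k)\|\le0.52\varrho_k$.

Choose $bj_k'$ and $bj_k''$ within $b$ of $s_k-\varrho_k/4$ and $s_k+\varrho_k/4$, respectively. Their gates lie within $0.77\varrho_k+C\le\varrho_k$ of $o_k$.

The map $\Psi$ preserves spheres about $o_k$, and its inverse is obtained by negating $\Omega_k$. Direct differentiation gives $\|D\Psi\|,\|D\Psi^{-1}\|\le C$, and $\|D^2\Psi\|\le C/\varrho_k$ on $\mathcal B_k$. This ball contains $c_{j_k'}$, so $\|\nabla F\|\le C\varrho_k$ on it by Lemmas A.2 and A.3. The remaining claims follow from the chain rule and $\Psi(0)=0$. ∎

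### B. Proof of Theorem 1

**Scaling.** Take $K=16E+2$ and put

$$f(x)=\frac{\Delta}{5M}\bar f(\nu x),\qquad \nu^2=\frac{5ML}{2\ell\Delta}.$$

Then $f$ is $(L/2)$-smooth with gap at most $\Delta$, and

$$\|\nabla f(x)\|^2=\frac{L\Delta}{10\ell M}\|\nabla\bar f(\nu x)\|^2. \tag{6}$$

We work in the variable $\nu x$, in which the query radius is $\|\nabla\bar f(x_t)\|/(2\ell)$. We count $x_t$ as an extra first query of round $t$, and $\hat x$ as a last query. There are at most $3TQ$ queries.

For part (a), let the $R_k$ be independent Haar rotations, independent of the $u_j$. Let $P$ be the least power of $b$ above $C_1n^\alpha$, where the constant $C_1$ is fixed in Step 3.

**Step 1: a simulated run.** For $J\ge0$, define

$$F^{[J]}=B-\chi\Big(w_0\Phi\,\mathbf 1\{s<b(J+1)\}+\sum_{j=1}^Jw_j\phi_j\Big).$$

This function depends only on $u_1,\dots,u_J$. It equals $F$ outside the closed set $\bigcup_{J<j\le2M/b}U_j$. Let $\Psi^{[J]}$ be the twist that uses only the balls with $j_k\le J$.

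The simulator keeps a counter $J$, initially $0$. On a query $x$ it computes $z=\Psi^{[J]}(x)$ and $J'=J+\mathbf 1\{z\in G_{J+1}\}$. It returns the value and gradient of $F^{[J']}\circ\Psi^{[J]}$ at $x$, or zeros if the gradient does not exist. It then sets $J\leftarrow J'$. We extend the algorithm arbitrarily to inconsistent transcripts, keeping its query budget.

The simulator reads $u_j$ only once $J\ge j$, and $R_k$ only once $J\ge j_k$. So the unread variables keep their original law given the simulated history.

Call a query *lucky* if $z\in V_j$ for some $J<j\le2M/b$. By Lemma A.4, a lucky query occurs with probability at most $3TQ\cdot2M e^{-3n/8}$. Since $M\le CTn$, this is at most $1/4$ for $n=\lceil C\log(2TQ)\rceil$ with $C$ large.

Suppose that a query is not lucky. By Lemma A.4, $z\notin U_j$ for all $J'<j\le2M/b$. By Lemma A.5, $z$ lies in no ball with $j_k>J$. Neither does $x$, since $\Psi^{[J]}$ fixes those balls pointwise. Thus $\bar f=F^{[J']}\circ\Psi^{[J]}$ near $x$.

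Consequently, without lucky queries the simulated run is the true run on $\bar f$. By Lemmas A.3 and A.5, in that case

$$\|\nabla\bar f(x)\|\ge c\quad\text{for every query $x$ after which } J<M/b. \tag{7}$$

**Step 2: a ball that stops an epoch.** Some worker of $\mathcal M_{t_e}$ is neither active nor evicted in rounds $t_e+1,\dots,t_{e+1}-1$, and the schedule identifies one. Let $v_e$ be its normalized entry in round $t_e$ of the simulated run. If the entry is zero, let $v_e$ be a fixed unit vector. When there is no lucky query and the entry is nonzero,

$$\langle v_e,x_t\rangle\ \text{ is non-increasing for } t_e\le t\le\min\{t_{e+1},T\}. \tag{8}$$

In this situation, suppose that $J$ passes from below $j_k$ to at least $j_k''$ during epoch $e$. Then there are queries $x',x''$ in rounds $t'\le t''$ of the epoch with $\Psi(x')\in G_{j_k'}$ and $\Psi(x'')\in G_{j_k''}$. Lemmas A.2–A.5 give $\|\nabla\bar f(x')\|\le C$. The query radius then gives

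$$2\ell\|x'-x_{t'}\|\le\|\nabla\bar f(x_{t'})\|\le C+\ell\|x'-x_{t'}\| .$$

So $\|x'-x_{t'}\|\le C$, and likewise $\|x''-x_{t''}\|\le C$. Both gates lie where $\Psi$ is the rigid rotation $R_k$ about $o_k$. Hence, with $\zeta_k=c_{j_k''}-c_{j_k'}$,

$$\|x_{t''}-x_{t'}-R_k^{-1}\zeta_k\|\le C_*$$

for a constant $C_*$ independent of $P$ and $n$. By (8), $\langle R_kv_e,\zeta_k\rangle\le C_*$.

Say that ball $k$ *stops* epoch $e$ if $\langle R_kv_e,\zeta_k\rangle>C_*$. We have shown that such a ball keeps $J$ below $j_k''$ throughout the epoch, provided that $J<j_k$ at its start.

**Step 3: counting.** Let $k_e$ be the value of $\lfloor bJ/P\rfloor$ after round $t_e$. Then $k_0=0$, because $\|\nabla\bar f(0)\|=3$ confines round $0$ to the unit ball.

Condition on the simulated history through round $t_e$ and on all $u_j$. For $k>k_e$, the vectors $R_kv_e$ are independent and uniform on the unit sphere of $\mathbb R^{n+1}$. A coordinate of such a vector is symmetric with density at most $\sqrt{n+1}$. Also,

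$$\|\zeta_k\|\ge\varrho_k/4\ge cC_1^p\sqrt n .$$

So for $C_1$ large, each of these balls stops the epoch with probability at least $\frac12-C_*\sqrt{n+1}/\|\zeta_k\|\ge\frac14$.

Let $Y_e$ be the number of consecutive balls, starting from $k_e+1$, that do not stop epoch $e$. Then $\mathbb EY_e\le3$. By Markov's inequality, $\sum_{e<\mathcal E_T}(Y_e+1)\le16E$ with probability at least $3/4$. With probability at least $1/2$, this holds and no query is lucky.

On that event we show by induction that $k_e\le\sum_{e'<e}(Y_{e'}+1)$. Given this bound for $e$, (7) shows that all iterates through round $t_e$ have nonzero gradient. So the entry defining $v_e$ is nonzero. The index $k=k_e+Y_e+1$ is at most $16E\le K-1$, so ball $k$ exists and stops the epoch. By Step 2, $\lfloor bJ/P\rfloor\le k$ at the end of the epoch, which completes the induction.

The output raises $J$ by at most one. So finally $\lfloor bJ/P\rfloor\le16E+1<K$, and (7) gives $\|\nabla\bar f(\hat x)\|\ge c$. Since $M\le CE\log^\alpha(2TQ)$, (6) proves part (a).

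**Step 4: deterministic algorithms.** Take $P$ constant and large enough that $\varrho_k/4>C_*$. When $J$ reaches $j_k$ during epoch $e$, choose $R_k$ to map $v_e$ to the unit vector in the positive $s$ direction. Then

$$\langle R_kv_e,\zeta_k\rangle=b(j_k''-j_k')>C_*,$$

so this ball stops the epoch. Set all remaining rotations to the identity.

These choices use only the history, so the bound on lucky queries still holds. Fix directions $u_j$ for which no query is lucky. This fixes a single function whose true run is the simulated run. By the induction above, $\lfloor bJ/P\rfloor$ rises by at most one per epoch, so $\|\nabla\bar f(\hat x)\|\ge c$. Now $M\le CE$, and (6) proves part (b). ∎

### C. Convergence Proof of GradMA

**Lemma C.1 (The local steps amount to one).** *Let Assumption 2 hold, $I\ge2$ and $\kappa=2\sqrt I\eta_lL\le1$. Put $g=\nabla f_i(x_t)$ and $z_\tau=(x_t-x_\tau^{(i)})/\eta_l$. Then $\|z_\tau\|\le2\|g\|$ for $0\le\tau\le I$, and $\|z_I-g\|\le\kappa\|g\|$.*

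*Proof.* Let $g_\tau=\nabla f_i(x^{(i)}_\tau)$ and let $\tilde g_\tau=z_{\tau+1}-z_\tau$ be its projection. Then $\|g_\tau-g\|\le\eta_lL\|z_\tau\|$. By (1), $\langle g,z_1\rangle=\|z_1\|^2$, so $\|z_1\|\le\|g\|$.

At $\tau=1$ the cone is $\{z:\langle z,g\rangle\ge0,\ \langle z,z_1\rangle\le0\}$. The projection of $g$ onto the second constraint alone is $g-z_1$. This vector also satisfies the first constraint, so it is the projection of $g$ onto the cone. Since projection is $1$-Lipschitz,

$$\|z_2-g\|=\|\tilde g_1-(g-z_1)\|\le\eta_lL\|g\| .$$

For $\tau\ge2$, the constraint $\langle\tilde g_\tau,z_\tau\rangle\le0$ and (1) give

$$\|z_{\tau+1}-g\|^2\le\|z_\tau-g\|^2+2\langle g_\tau-g,\tilde g_\tau\rangle-\|\tilde g_\tau\|^2\le\|z_\tau-g\|^2+\eta_l^2L^2\|z_\tau\|^2 .$$

By induction, $\|z_\tau-g\|^2\le4\tau\eta_l^2L^2\|g\|^2$ and $\|z_\tau\|\le2\|g\|$ for $2\le\tau\le I$. ∎

*Remark.* Theorem 1 of [1] assumes $\eta_l\le1/(\sqrt{160}LI)$ and $\|g_\tau-\tilde g_\tau\|\le\varepsilon_l$. For $I\ge2$, Lemma C.1 then gives

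$$I\varepsilon_l\ge\Big\|\sum_{\tau<I}g_\tau-z_I\Big\|\ge(I-1-2I\eta_lL-\kappa)\|g\|\ge(I-1.27)\|g\| .$$

So $\varepsilon_l\ge0.36\|\nabla f_i(x_t)\|$ for every worker, since any worker may be sampled. The bound in [1] contains the term $8\varepsilon_l^2$, which is therefore already at least $\|\nabla f(x_t)\|^2$ at every iterate.

**Proof of Theorem 2.** Put $\eta=\eta_g\eta_l$, $h^{(i)}_t=d_t^{(i)}/\eta_l$, $\bar h_t=\frac1S\sum_{i\in\mathcal S_t}h_t^{(i)}$ and $v_t=\tilde{\mathbf m}_{t+1}/\eta_l$. Set $v_t=0$ for $t<0$. Then

$$x_{t+1}=x_t-\eta v_t,\qquad v_t={\rm QP}(\beta_1v_{t-1}+\bar h_t,D).$$

Let $\mathsf G^2=\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2$ and $\mathsf V^2=\frac1T\sum_{t<T}\mathbb E\|v_t\|^2$. Both are finite, since there are finitely many schedules of length $T$. By Lemma C.1 and Assumptions 2 and 3, for $t'\le t$ and $i\in\mathcal S_{t'}$,

$$\|h^{(i)}_{t'}-\nabla f(x_t)\|\le\kappa\|\nabla f(x_t)\|+2\rho+2L\|x_{t'}-x_t\| . \tag{9}$$

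*The steps are small on average.* By (1), $\langle\bar h_t,v_t\rangle=\|v_t\|^2-\beta_1\langle v_{t-1},v_t\rangle$. Insert this and (9) into

$$f(x_{t+1})\le f(x_t)-\eta\langle\nabla f(x_t),v_t\rangle+\tfrac{L\eta^2}2\|v_t\|^2 .$$

Summing over $t$ and using Cauchy–Schwarz and $L\eta\le1-\beta_1$, we get

$$\frac{1-\beta_1}2\mathsf V^2\le\frac\Delta{\eta T}+(\kappa\mathsf G+2\rho)\mathsf V .$$

Hence

$$\mathsf V\le\frac{\sqrt{2\bar WL\Delta/T}+2\kappa\mathsf G+4\rho}{1-\beta_1}. \tag{10}$$

*Small steps force small gradients.* By (1), $v_t-\beta_1v_{t-1}$ is a nonnegative combination of the $h_{t'}^{(i)}$ with total weight at least $1$. Normalizing gives a convex combination of norm at most $\|v_t\|+\|v_{t-1}\|$. Let $\pi_{t,k}$ be the weight it puts on rounds $t'\le t-k$. Averaging (9) gives

$$(1-\kappa)\|\nabla f(x_t)\|\le\|v_t\|+\|v_{t-1}\|+2\rho+2L\eta\sum_{k=1}^t\pi_{t,k}\|v_{t-k}\| . \tag{11}$$

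Let $\mathcal O_{t,k}$ be the event that fewer than $m'$ distinct workers are active in the $\lceil k/2\rceil$ rounds ending at $t$. It is independent of $v_{t-k}$. Outside this event, every stored entry was last written in those rounds. Since older uploads are discounted by $\beta_2$ per round,

$$\pi_{t,k}\le\mathbf 1_{\mathcal O_{t,k}}+\frac{\beta_2^{\lfloor k/2\rfloor+1}}{1-\beta_2}.$$

The second terms sum over $k$ to at most $2(1-\beta_2)^{-2}$.

By Markov's inequality, $\lfloor4W\rfloor$ consecutive rounds contain fewer than $m'$ distinct workers with probability at most $1/4$. Disjoint groups of rounds are independent. Hence $\sum_k\mathbb P(\mathcal O_{t,k})^{1/2}\le16W$, and these probabilities do not depend on $t$.

Apply Minkowski's inequality to (11), jointly over $t$ and the schedule:

$$(1-\kappa)\mathsf G\le2\mathsf V+2\rho+2L\eta\bar W\mathsf V\le4\mathsf V+2\rho .$$

Substituting (10) and using $\kappa\le(1-\beta_1)/18$ yields

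$$(1-\beta_1)\mathsf G\le8\sqrt{2\bar WL\Delta/T}+36\rho .$$

Squaring completes the proof. ∎

### D. Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1.** *(a)* Let $k=\lfloor m/(2S)\rfloor$. Given the schedule through round $t_e$, a fixed worker of $\mathcal M_{t_e}$ is inactive in the next $k$ rounds with probability at least $1-kS/N\ge\frac12$.

On this event the epoch lasts more than $k$ rounds. This is clear if no eviction occurs. Otherwise the memory is full at round $t_e+k$, and at most $kS\le m/2$ of its entries have been written since round $t_e$.

At most $1+T/(k+1)$ epochs of this length start before $T$. Hence $\mathbb E\mathcal E_T\le2(1+2TS/m)$. By Markov's inequality, $\mathcal E_T\le C(1+TS/m)$ with probability at least $1/2$. Apply Theorem 1(a) conditionally on the schedule, with $E$ equal to this bound rounded up and capped at $T$. Averaging over $f$ gives a fixed instance.

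Now let $m=N\ge2S$ and $k'=\lfloor\frac N{2S}\log\frac N2\rfloor$, so that $k'+1\ge c\frac NS\log N$. Suppose that $|\mathcal M_{t_e}|\ge N/2$. Let $X$ count its members that are inactive in the next $k'$ rounds. Then

$$\mathbb EX\ge\tfrac N2e^{-2Sk'/N}\ge1 .$$

The inactivity indicators are pairwise negatively correlated, so $\mathbb EX^2\le(\mathbb EX)^2+\mathbb EX$. Therefore $\mathbb P(X>0)\ge\frac12$. As above, the expected number of such epochs starting before $T$ is at most $2(1+T/(k'+1))$.

After $\lceil4N/S\rceil$ rounds, the memory holds at least $N/2$ workers except with probability $2e^{-4}$. By the first bound, the expected number of epochs before then is $O(1)$. Thus $\mathcal E_T\le C(1+TS/(N\log N))$ with probability at least $1/2$, and we conclude as before.

*(b)* Some worker is unseen after $k$ rounds with probability at most $\min\{1,Ne^{-kS/N}\}$. Summing over $k\ge0$ gives the first bound.

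Let $m\le N/2$. Until $m$ workers have been seen, each round brings at least $S/2$ new workers in conditional expectation. At most $m+S$ have been seen at the end. Optional stopping gives $WS/2\le m+S\le2m$.

*(c)* Under cyclic participation and LRU, $W=\lceil m/S\rceil$. A worker active in round $t_e$ is neither active again nor evicted before round $t_e+\lfloor m/S\rfloor$. So $\mathcal E_T\le1+2TS/m$, and Theorem 1(b) gives the lower bound. For the upper bound, apply Theorem 2 with $I=2$ and $\beta_1=\beta_2=\frac12$, and output the iterate with the smallest observed gradient. ∎

**Proof of Proposition 1.** Let $a=\min\{\rho/2,\sqrt{L\Delta/7}\}$. We may assume $a>0$. Draw $z$ uniformly from $\{5a/L,7a/L\}$. Let $f(0)=0$, and let $f'(x)$ be $L(x-z)$ clipped to $[-a,a]$. The gap is at most $az\le\Delta$.

Give half of the workers $f_i(x)=f(x)+2ax$ and the others $f_i(x)=f(x)-2ax$. Assumptions 1–3 hold, each $f_i'$ has constant sign, and $|f_i'|\le3a$.

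With probability at least $1/2$, both kinds of worker appear in $\mathcal S_0\cup\mathcal S_1$. From round $1$ on, the memory then holds a positive and a negative entry. This forces $x_t=x_1$ for all $t\ge1$.

The queries of round $0$ lie in $[-3a/L,3a/L]$, where $f(x)=-ax$ for both values of $z$. So $x_1$ and the schedule are jointly independent of $z$. Every point has $|f'|=a$ for at least one value of $z$, and $x_0$ has it for both. Hence $|f'(x_t)|=a$ for all $t$ with probability at least $1/4$. One of the two values of $z$ attains this probability. ∎
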